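# A Quadratically Convergent Predictor-Corrector Interior-Point Algorithm for a Class of Nonmonotone Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper weakens the monotonicity assumption in the convergence theorems of Kojima, Shida and Shindoh. We define a spectral handicap $\kappa$, which is zero for monotone problems and finite for an open set of nonmonotone problems on a single semidefinite cone. For solvable problems with finite $\kappa$, a modified algorithm using the Alizadeh-Haeberly-Overton direction needs $O((1+\kappa)^2\omega^2n\log(1/\epsilon))$ Newton systems, where $\omega$ bounds a solution relative to the initial point. If strict complementarity also holds, it converges quadratically with two Newton systems per iteration. A variant keeps the complexity bound and converges quadratically without strict complementarity, using a bounded but problem-dependent number of Newton systems per iteration. Its quadratic convergence holds for every solvable problem with finite handicap and for every globally uniquely solvable problem.

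**Key words** Semidefinite Linear Complementarity Problem, Nonmonotone Problem, Handicap, Predictor-Corrector Algorithm, Quadratic Convergence

## 1. Introduction.

The convergence theory of interior-point algorithms for the SDLCP (semidefinite linear complementarity problem) rests largely on two assumptions, monotonicity and strict complementarity. Kojima, Shida and Shindoh [12] gave an infeasible-interior-point algorithm of the Mizuno-Todd-Ye type [16] based on the AHO (Alizadeh-Haeberly-Overton) direction [1]. Their main theorems state that it converges globally on monotone problems, and quadratically when a strictly complementary solution exists. Their iteration bound is $O((n^4/\epsilon)\log(1/\epsilon))$.

Much of the later progress concerns the SDP (semidefinite program), a special monotone problem. Monteiro [18] proved an $O(\sqrt n\log(1/\epsilon))$ bound for feasible algorithms using the AHO direction. Ji, Potra and Sheng [9] combined polynomiality with quadratic convergence under strict complementarity and nondegeneracy. Luo, Sturm and Zhang [13] obtained superlinear convergence under strict complementarity by repeated centering. Without strict complementarity, the central path is analytic in a root of its parameter; see Basu and Mohammad-Nezhad [2]. Mohammad-Nezhad, Sampourmahani and Terlaky [17] recently used such a reparametrization to prove superlinear convergence for strictly feasible SDPs, given an admissible exponent and a uniform predictor regularity condition.

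For the ordinary LCP (linear complementarity problem), monotonicity can be replaced by the $P_*(\kappa)$ property [11]. Polynomiality and fast local convergence survive, with strict complementarity [15] and without it [22]. The usual matrix extensions are the Cartesian properties [4, 14]. On a single semidefinite cone, however, the Cartesian $P_*(\kappa)$ property is the same as monotonicity. It therefore misses the nonmonotone globally uniquely solvable problems studied in [7, 8]. Chua and Yi [5] treated another nonmonotone class by a continuation method. We know of no published extension of the theorems of [12] to nonmonotone problems on a single cone.

Fix a block-diagonal pattern for real $n\times n$ matrices. One block gives the setting of [12], and $n$ blocks give the LCP. Let $\mathcal S$, $\mathcal S_+$, $\mathcal S_{++}$ and $\mathcal G$ be the sets of symmetric, symmetric positive semidefinite, symmetric positive definite and nonsingular matrices with this pattern. We write $X\bullet Y=\operatorname{Tr}XY$ and $H(M)=(M+M^T)/2$. The symbol $\|\cdot\|$ is the Frobenius norm of a matrix or a pair, and $\|\cdot\|_2$ is the spectral norm.

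Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $\dim\mathcal S$, and let $\mathcal F_0$ be the parallel linear subspace. Call $Z=(X,Y)\in\mathcal S_+\times\mathcal S_+$ *complementary* if $X\bullet Y=0$. The SDLCP is:
$$\text{Find a complementary pair }Z\in\mathcal F.\tag{1}$$
It is monotone if $U\bullet V\ge0$ on $\mathcal F_0$. A linear map $L:\mathcal S\to\mathcal S$ is GUS (globally uniquely solvable) if (1) has exactly one solution for $\mathcal F=\{(X,L(X)+Q):X\in\mathcal S\}$ and every $Q\in\mathcal S$.

Let $\lambda_1,\dots,\lambda_n$ be the possibly complex eigenvalues of $UV$, and put
$$\varphi(U,V)=2\sum_{i=1}^n(|\lambda_i|+\operatorname{Re}\lambda_i).$$
The *handicap* is the least $\kappa\ge0$ such that
$$U\bullet V\ge-\kappa\,\varphi(U,V)\quad\text{for every }(U,V)\in\mathcal F_0,\tag{2}$$
and it is $\infty$ if there is no such number. For diagonal matrices, (2) is the $P_*(\kappa)$ property. For one block, it is strictly weaker than monotonicity when $\kappa>0$ and $n\ge2$.

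The paper has three purposes.

- The first is a complexity bound, polynomial in $n$, $\kappa$, $\log(1/\epsilon)$ and the relative size $\omega$ of a solution, for solvable problems with $\kappa<\infty$ (Theorem 2.4).
- The second is quadratic convergence of the same algorithm when $\kappa<\infty$ and strict complementarity holds (Theorem 5.1).
- The third is quadratic convergence of a variant that needs neither of these two assumptions. It requires only that the Newton system be nonsingular on the central surface and that a neighborhood of the path be bounded (Theorem 6.2).

Neither algorithm is given $\kappa$ or $\omega$, and nondegeneracy is never assumed. We work in exact arithmetic.

Section 2 describes the algorithm and the problems it covers. Section 3 collects lemmas, and Section 4 proves the global results. Sections 5 and 6 treat local convergence with and without strict complementarity.

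## 2. A Predictor-Corrector Algorithm for Nonmonotone Problems.

For $G\in\mathcal G$, we scale the first and second members of a pair by
$$(U_G,V_G)=(G^{-1}UG^{-T},\ G^TVG).$$

**Condition 2.1.** *(Nonsingularity) If $W\in\mathcal S_{++}$, $(U,V)\in\mathcal F_0$ and $U+WVW=O$, then $(U,V)=(O,O)$.*

By (10) below, this says exactly that the AHO system is nonsingular on the central surface, that is, wherever $X\succ O$ and $XY=\tau I$ with $\tau>0$. For the standard LCP it is the $P_0$ property.

If $GG^T=W$, then $U_G+V_G=G^{-1}(U+WVW)G^{-T}$. Under Condition 2.1 there is therefore a least number $\chi(W)\ge1$ such that
$$\|(U_G,V_G)\|\le\chi(W)\,\|U_G+V_G\|\quad\text{for every }(U,V)\in\mathcal F_0.\tag{3}$$
It does not depend on the factor $G$. It can be computed from a symmetric generalized eigenvalue problem of order $\dim\mathcal S$.

Fix $\mu^0>0$. To $Z=(X,Y)\in\mathcal S_{++}\times\mathcal S$ and $\theta>0$ we attach the notation
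$$\begin{gathered}
\tau=\theta\mu^0,\qquad E=X^{1/2}YX^{1/2}/\tau-I,\qquad d=\|E\|,\qquad \chi=\chi(X/\sqrt\tau),\qquad \psi=\chi^2d,\\
\hat U=X^{-1/2}UX^{-1/2},\qquad \hat V=X^{1/2}VX^{1/2}/\tau,\qquad s(U,V)=\|(\hat U,\hat V)\|.
\end{gathered}$$
Choose an initial point $Z^0$ with $\psi\le1/64$ at $\theta=1$. The choice $X^0=Y^0=\sqrt{\mu^0}I$ is always possible. With any $\bar Z\in\mathcal F$, define
$$\begin{aligned}
\mathcal F(\theta)&=\mathcal F+\theta(Z^0-\bar Z),\\
\mathcal N&=\{(Z,\theta):0<\theta\le1,\ Z\in\mathcal F(\theta),\ X\succ O,\ d\le1/16\},\\
\mathcal N(\gamma)&=\{(Z,\theta)\in\mathcal N:\psi\le\gamma\}.
\end{aligned}$$
Note that $d\le\psi$. On $\mathcal N$ we have
$$\tfrac{15}{16}\tau X^{-1}\preceq Y\preceq\tfrac{17}{16}\tau X^{-1},\qquad \tfrac{15}{16}n\tau\le X\bullet Y\le\tfrac{17}{16}n\tau.\tag{4}$$
Thus $\theta$ measures both the infeasibility and the complementarity gap.

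**Hypothesis 2.2.** *The set $\mathcal N$ is bounded.*

The predictor and corrector directions at $(Z,\theta)$ solve the same Newton systems as in [12]:
$$H(X\,dY_p+dX_p\,Y)=-H(XY),\qquad Z+dZ_p\in\mathcal F,\tag{5}$$
$$H(X\,dY_c+dX_c\,Y)=\tau I-H(XY),\qquad dZ_c\in\mathcal F_0.\tag{6}$$
A *corrector step* replaces $Z$ by $Z+dZ_c$. A step length $\alpha\in[0,1)$ is *admissible* if the predicted pair $(Z+\alpha\,dZ_p,(1-\alpha)\theta)$ lies in $\mathcal N(1/16)$. An *iteration* moves to the predicted pair and takes one corrector step there. Put
$$\hat\alpha=\frac1{20\,\chi\,s(dZ_p)}.$$

**Algorithm 2.3.**

Step 0: Choose $\epsilon\in[0,1/2]$. Let $(Z,\theta)=(Z^0,1)$ and $j=1$. Stop whenever an iteration produces $\theta\le\epsilon$.

Step 1: (Safe Iterations) Let $\bar\theta=\theta^2/2$. Perform iterations with admissible step lengths $\alpha\ge\hat\alpha$ until $\theta\le\bar\theta$.

Step 2: (Centering) Take corrector steps until $\psi\le\theta/64$.

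Step 3: (Fast Iterations) As long as $j\theta\le1/2$ and $\alpha=1-j\theta$ is admissible, perform the iteration with this step length.

Step 4: Increase $j$ by one and return to Step 1.

One pass through Steps 1–4 is a *round*. We write $(Z^k,\theta^k)$ for the pair at the end of the $k$th iteration. The division into safe and fast steps follows Wright [23], and repeated centering appears in [13]. Here the number $\chi$ adjusts the neighborhood and the step length to the local failure of monotonicity.

**Theorem 2.4.** *(Global Convergence Theorem) Assume Condition 2.1.*

(i) *Algorithm 2.3 is well defined, $\hat\alpha$ is admissible, and $(Z^k,\theta^k)\in\mathcal N(1/64)$ for every $k$.*

(ii) *Assume also Hypothesis 2.2. If $\epsilon>0$, the algorithm stops. If $\epsilon=0$, then $\theta^k\to0$, and every accumulation point of the bounded sequence $\{Z^k\}$ solves (1).*

(iii) *Suppose that $\kappa<\infty$ and that (1) has a solution with*
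$$X^*\preceq\omega X^0,\qquad Y^*\preceq\omega Y^0,\qquad\omega\ge1.\tag{7}$$
*Let $K=700(1+2\kappa)^2\omega^2n$, or $K=24(1+2\kappa)\sqrt n$ if $Z^0\in\mathcal F$. For $\epsilon>0$, the algorithm solves at most*
$$2\lceil K\ln(1/\epsilon)\rceil+4\log_2(1/\epsilon)$$
*Newton systems.*

The next proposition describes the scope of the assumptions. The handicap of a linear map means that of its graph.

**Proposition 2.5.**

(i) *Condition 2.1 and Hypothesis 2.2 both hold in each of the following cases:*

- (a) *$\kappa<\infty$ and (1) has a solution;*
- (b) *Condition 2.1 holds and $\mathcal F_0$ contains no nonzero complementary pair;*
- (c) *$\mathcal F_0$ is the graph of a GUS map.*

(ii) *A Cartesian $P_*(\kappa')$ problem has $\kappa\le\kappa'$.*

(iii) *Every map in the interior of the set of GUS maps has finite handicap.*

(iv) *Let there be one block, let $H(A)\succ O$, and put $\zeta=\|H(A)^{-1/2}(A-H(A))H(A)^{-1/2}\|_2$. Then $L(X)=AXA^T$ has handicap $\max\{0,(\zeta^2-1)/4\}$, and all maps near $L$ have finite handicap. If $\zeta>1$, all maps near $L$ are nonmonotone.*

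## 3. Lemmas.

The first lemma explains the definition of $\varphi$. Its proof uses the minimal-vector argument of Kempf and Ness [10] and the scaling of Nesterov and Todd [20].

**Lemma 3.1.**

(i) *$\varphi(U,V)=\inf_{G\in\mathcal G}\|U_G+V_G\|^2$ for all $U,V\in\mathcal S$.*

(ii) *$\varphi(X-X',Y-Y')\le4(X\bullet Y+X'\bullet Y')$ for all $X,Y,X',Y'\in\mathcal S_+$.*

*Proof:* (i) Let $\Omega$ be the closure of $\{(U_G,V_G):G\in\mathcal G\}$. It is invariant under scaling. Since $U_GV_G=G^{-1}UVG$, the product $AB$ has the eigenvalues of $UV$ for every $(A,B)\in\Omega$. In particular,
$$\|A+B\|^2=\|(A,B)\|^2+2\sum_i\operatorname{Re}\lambda_i.$$
Take $(A,B)\in\Omega$ of least norm. Differentiating $\|(A_G,B_G)\|^2$ along $G=I+tS$ gives $S\bullet(B^2-A^2)=0$ for all $S\in\mathcal S$. Hence $A^2=B^2$, so $A$ and $B$ preserve each eigenspace of $A^2$. On the eigenspace with eigenvalue $\sigma$, the product $AB$ is $\sigma$ times an orthogonal map. Therefore $\|(A,B)\|^2=2\operatorname{Tr}A^2=2\sum_i|\lambda_i|$.

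(ii) Adding $\delta I$ to all four matrices and letting $\delta\to0$, we may assume that they are positive definite. Let $W\in\mathcal S_{++}$ solve $W(Y+Y')W=X+X'$. Scaling by $W^{1/2}$ changes neither side of the assertion, so we may assume $X+X'=Y+Y'$. Then
$$(X-X')+(Y-Y')=2(X-Y')=2(Y-X').$$
The squared norm of this matrix is
$$4(X-Y')\bullet(Y-X')=4(X\bullet Y+X'\bullet Y'-X\bullet X'-Y\bullet Y').$$
The last two inner products are nonnegative, and (i) applies. ∎

**Corollary 3.2.** *The handicap is finite if and only if Condition 2.1 holds and $\chi(W)$ is bounded on $\mathcal S_{++}$. In that case $\sup_W\chi(W)^2=1+2\kappa$, and*
$$X\bullet Y'+X'\bullet Y\le(1+4\kappa)(X\bullet Y+X'\bullet Y')\tag{8}$$
*whenever $Z,Z'\in\mathcal S_+\times\mathcal S_+$ and $Z-Z'\in\mathcal F_0$.*

*Proof:* By Lemma 3.1 (i), the inequality (2) is equivalent to $\|(U_G,V_G)\|^2\le(1+2\kappa)\|U_G+V_G\|^2$ for all $G\in\mathcal G$ and $(U,V)\in\mathcal F_0$. For (8), apply (2) and Lemma 3.1 (ii) to $Z-Z'$. ∎

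In the rest of this section we assume Condition 2.1.

**Lemma 3.3.** *Let $W=GG^T$ and $W'=GTG^T$, where $T\in\mathcal S$ and $\|T-I\|_2\le1/(9\chi(W))$. Then $\chi(W')^2\le2\chi(W)^2$. In particular, $\chi(\cdot)$ is bounded on compact subsets of $\mathcal S_{++}$.*

*Proof:* Multiplying $G$ on the right by an orthogonal matrix, we may assume that $T$ is diagonal. Put $G'=GT^{1/2}$ and $r=1/(8\chi(W))$. Passing from $(U_G,V_G)$ to $(U_{G'},V_{G'})$ multiplies each entry by a factor $(T_{ii}T_{ll})^{\pm1/2}$, which is within $r$ of $1$. If $(U,V)\in\mathcal F_0$ and $\|(U_G,V_G)\|=1$, it follows that
$$\|(U_{G'},V_{G'})\|\le1+r,\qquad\|U_{G'}+V_{G'}\|\ge1/\chi(W)-\sqrt2\,r.$$
Finally, $(9/8)/(1-\sqrt2/8)<\sqrt2$. ∎

The next two lemmas follow the pattern of Monteiro's analysis [18], with (3) in place of monotonicity.

**Lemma 3.4.** *Let $(Z,\theta)\in\mathcal N(1/16)$ and $A,B,C\in\mathcal S$. Define $R\in\mathcal S$ by $XR+RX=2X^{1/2}CX^{1/2}/\tau$. The system*
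$$H(XV+UY)=C,\qquad(U+A,V+B)\in\mathcal F_0$$
*has a unique solution, and*
$$s(U,V)\le1.1\,\chi\,(\|R\|+2\|\hat A\|+2\|\hat B\|).\tag{9}$$
*Moreover $\|R\|\le\|C\|/\tau$. If $C=\beta\tau I-H(XY)$, then $R=(\beta-1)I-E$.*

*Proof:* Let $\Phi(M)$ be the symmetric solution of $X\Phi+\Phi X=XM+M^TX$. In an eigenbasis of $X$, with eigenvalues $x_i$,
$$(\Phi(M)-H(M))_{il}=\frac{x_i-x_l}{x_i+x_l}\cdot\frac{M_{il}-M_{li}}2.$$
Hence $\Phi$ fixes symmetric matrices, $\|\Phi(M)-H(M)\|\le\|M-H(M)\|\le\|M\|$, and $\|\Phi(M)\|\le\sqrt2\|M\|$. Since
$$X^{1/2}(XV+UY)X^{1/2}=\tau X(\hat U+\hat V+\hat UE),$$
the first equation of the system is equivalent to
$$\hat U+\hat V+\Phi(\hat UE)=R.\tag{10}$$

For $G=\tau^{-1/4}X^{1/2}$ we have $(U_G,V_G)=\sqrt\tau(\hat U,\hat V)$. Apply (3) to $(U+A,V+B)$. With $s=s(U,V)$, this gives
$$s\le\chi(\|R\|+\sqrt2\,d\,s)+2\chi(\|\hat A\|+\|\hat B\|).$$
As $\chi d\le1/16$, every solution satisfies (9). In particular, the map $(U,V)\mapsto H(XV+UY)$ from $\mathcal F_0$ to $\mathcal S$ is injective. The two spaces have the same dimension, so existence and uniqueness follow.

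In the same basis, $R_{il}=2\sqrt{x_ix_l}\,C_{il}/(\tau(x_i+x_l))$, which gives $\|R\|\le\|C\|/\tau$. The last assertion follows by substitution. ∎

If a real matrix $M$ has real eigenvalues, then its Schur triangular form shows that
$$\sum_i\lambda_i(M)^2\le\|H(M)\|^2.\tag{11}$$
Consequently, whenever $X\succ O$,
$$d\le e:=\|H(XY)/\tau-I\|.\tag{12}$$

**Lemma 3.5.**

(i) *If $(Z,\theta)\in\mathcal N(1/16)$, then $s(dZ_c)\le1.1\chi d$ and $(Z+dZ_c,\theta)\in\mathcal N(4\psi^2)$.*

(ii) *Let $0<\sigma\le1$ and $(Z,\theta)\in\mathcal N(\sigma/64)$. Then $\hat\alpha\le1/10$, and the predicted pair lies in $\mathcal N(\sigma/16)$ for every $\alpha\in[0,\sigma\hat\alpha]$.*

*Proof:* Let $(U,V)$ be the corrector direction ($\beta=1$) or the predictor direction ($\beta=0$). Put $s=s(U,V)$ and $t=1-\alpha+\alpha\beta$. Suppose $0\le\alpha\le1$, $\alpha s<1$ and $t>0$. Mark the quantities attached to $(Z+\alpha(U,V),t\theta)$ by $+$. Then $Z^+\in\mathcal F(t\theta)$ and $X^+\succ O$.

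The matrix $X^+Y^+/\tau$ is similar to $(I+\alpha\hat U)(I+E+\alpha\hat V)$. By (10), the symmetric part of this product is
$$tI+(1-\alpha)E+\alpha\big(H(\hat UE)-\Phi(\hat UE)\big)+\alpha^2H(\hat U\hat V).$$
So (11) yields
$$t\,d^+\le(1-\alpha)d+\alpha sd+\alpha^2s^2/2.\tag{13}$$
To compare $\chi^+$ with $\chi$, we use Lemma 3.3 with $T=(I+\alpha\hat U)/\sqrt t$.

(i) Here $\alpha=t=1$. By (9), $s\le1.1\chi d\le1/(9\chi)$. Thus $(\chi^+)^2\le2\chi^2$, while (13) gives $d^+\le2\chi^2d^2$. Hence $\psi^+\le4\psi^2$.

(ii) By (10), $15/16\le\|I+E\|\le\sqrt2(1+d)s$, so $s\ge1/2$ and $\hat\alpha\le1/(10\chi)$. Also $\alpha s\le\sigma/(20\chi)$. The eigenvalues of $T$ therefore lie between $1-1/(20\chi)$ and
$$\Big(1+\frac1{20\chi}\Big)\Big(1-\frac1{10\chi}\Big)^{-1/2}\le1+\frac1{9\chi}.$$
Thus $(\chi^+)^2\le2\chi^2$. By (13),
$$\chi^2d^+\le\frac\sigma{64}+\frac{10}9\Big(\frac\sigma{1280}+\frac\sigma{800}\Big)\le\frac\sigma{32}.\qquad∎$$

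**Lemma 3.6.**

(i) *Under Hypothesis 2.2, there is a constant $c$ such that on $\mathcal N(1/16)$ we have $\hat\alpha\ge1/(c\chi^2)$ and $\|(U,V)\|\le c\,s(U,V)$ for all $U,V\in\mathcal S$.*

(ii) *Suppose that $\kappa<\infty$ and (7) holds. Put $\nu=1+2\kappa$. Then on $\mathcal N$,*
$$\theta(X\bullet Y^0+X^0\bullet Y)+(1-\theta)(X\bullet Y^*+X^*\bullet Y)\le7\nu\omega n\tau.\tag{14}$$
*Hypothesis 2.2 holds, and $\hat\alpha\ge1/K$ on $\mathcal N(1/16)$.*

*Proof:* The predictor system is the system of Lemma 3.4 with $(A,B)=\theta(Z^0-\bar Z)$ and $\|R\|=\|I+E\|\le\frac{17}{16}\sqrt n$.

(i) By (4), both $X$ and $\tau X^{-1}$ are bounded. This proves the second inequality. It also shows that $\hat A$ and $\hat B$ are bounded, so (9) gives $s(dZ_p)=O(\chi)$.

(ii) Let $Z'=\theta Z^0+(1-\theta)Z^*\in\mathcal F(\theta)$. By (7) and (4),
$$X'\bullet Y'\le2\omega\theta\,X^0\bullet Y^0\le\tfrac{17}8\omega n\tau.$$
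Now (8) gives (14). Dividing (14) by $\theta$ shows that $\mathcal N$ is bounded.

Take $\bar Z=Z^*$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Hence (7), (4) and (14) give
$$\|\hat A\|+\|\hat B\|\le2\omega\theta\big(X^0\bullet X^{-1}+X\bullet Y^0/\tau\big)\le15\nu\omega^2n.$$
By (9), $s(dZ_p)\le35\chi\nu\omega^2n$. If $Z^0\in\mathcal F$, take $\bar Z=Z^0$ instead, which gives $s(dZ_p)\le1.2\chi\sqrt n$. In both cases $\chi^2\le\nu$ implies $\hat\alpha\ge1/K$. ∎

## 4. Proofs of Theorem 2.4 and Proposition 2.5.

### 4.1. Proof of Theorem 2.4.

(i) At a pair in $\mathcal N(1/64)$, the predictor direction exists by Lemma 3.4, and $\hat\alpha$ is admissible by Lemma 3.5 (ii). On $\mathcal N(1/16)$, the corrector step exists and divides $\psi$ by at least four. Hence every iteration ends in $\mathcal N(1/64)$, and Step 2 is finite.

(ii) Every round contains at least one iteration. Fix $\delta>0$. On the part of $\mathcal N$ where $\theta\ge\delta$, the matrix $X/\sqrt\tau$ stays in a compact subset of $\mathcal S_{++}$, by (4). By Lemmas 3.3 and 3.6 (i), safe step lengths are bounded away from zero there. Fast step lengths are at least $1/2$. So only finitely many iterations start with $\theta\ge\delta$. The claim about accumulation points follows from (4) and $Z^k\in\mathcal F(\theta^k)$.

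(iii) By Lemma 3.6 (ii), each iteration multiplies $\theta$ by at most $1-1/K$. There are thus at most $\lceil K\ln(1/\epsilon)\rceil$ iterations, with two systems each.

Let $\vartheta_j$ be the value of $\theta$ at Step 2 of round $j$. Then $\vartheta_j>\epsilon$ and
$$\vartheta_{j+1}\le\vartheta_j^2/2,\qquad\vartheta_j\le2^{1-2^j}.\tag{15}$$
Step 2 takes at most $\lceil\log_4(1/\vartheta_j)\rceil$ corrector steps, and Step 3 rejects at most one predictor. These account for at most $2\log_2(1/\vartheta_j)$ systems in round $j$. By (15), their total is at most $4\log_2(1/\epsilon)$. ∎

**Remark 4.1.** Suppose that an upper bound on $\kappa$ is known and $K$ is formed from it and a chosen $\omega$. Then an iterate with $\hat\alpha<1/K$ proves that no solution satisfies (7). This corresponds to the stopping tests of [12].

### 4.2. Proof of Proposition 2.5.

We use the following observation twice. Suppose that $U_G$ and $V_G$ are diagonal and $U_GV_G\preceq O$. Their positive parts form a complementary pair, and so do their negative parts. Undoing the scaling shows that $(U,V)$ is a difference of two complementary pairs. If $U\ne O$, then no linear map sending $U$ to $V$ is GUS.

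(i) Case (a) follows from Corollary 3.2 and Lemma 3.6 (ii), since (7) holds for large $\omega$.

In case (b), suppose that $\mathcal N$ is unbounded. Along an unbounded sequence, (4) shows that each accumulation point of $Z/\|Z\|$ is a nonzero complementary pair in $\mathcal F_0$. This is excluded.

In case (c), uniqueness for $Q=O$ excludes such pairs. If Condition 2.1 failed, there would be a nonzero $(U,V)\in\mathcal F_0$ and a $G$ with $U_G=-V_G$ diagonal. This contradicts the observation. So (b) applies.

(ii) The Cartesian $P_*(\kappa')$ property says that $U\bullet V\ge-4\kappa'\sum_b\max\{0,U_b\bullet V_b\}$ on $\mathcal F_0$, where $b$ runs over the blocks. It implies (2) with $\kappa'$, because
$$\varphi(U,V)=\sum_b\varphi(U_b,V_b)\ge4\sum_b\max\{0,U_b\bullet V_b\}.$$

(iii) Let $L$ have infinite handicap. Its graph contains unit pairs with $U_k\bullet V_k<-k\varphi(U_k,V_k)$. A limit of these pairs gives $U\ne O$ and $V=L(U)$ with $\varphi(U,V)=0$. So all eigenvalues of $UV$ are real and nonpositive.

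We claim that the observation applies to $(U,V')$ for some $V'$ arbitrarily near $V$. This suffices, since then
$$L'(X)=L(X)+\frac{U\bullet X}{\|U\|^2}(V'-V)$$
is arbitrarily near $L$ and is not GUS.

We prove the claim block by block. After an orthogonal scaling, $U=U_1\oplus O$ with $U_1$ nonsingular or empty. Partition $V$ accordingly. Then $U_1V_{11}$ has real nonpositive eigenvalues. By the canonical form of a real symmetric pair with real eigenvalues [6, Chapter 6], there is a real nonsingular $T$ such that
$$T^TU_1^{-1}T=\bigoplus_i\varepsilon_iF_i,\qquad T^TV_{11}T=\bigoplus_i\varepsilon_iF_i(\lambda_iI+J_i).$$
Here $\varepsilon_i=\pm1$, $F_i$ is a reversal matrix, $J_i$ is a nilpotent Jordan block, and $\lambda_i\le0$.

For small $\delta>0$, replace $\lambda_iI+J_i$ by $(\lambda_i-3\delta)I+J_i+\delta^2J_i^T$. This defines a symmetric $V'_{11}$, and we leave the other blocks of $V$ unchanged. The replacement is similar to $(\lambda_i-3\delta)I+\delta(J_i+J_i^T)$, so it has distinct negative eigenvalues. Its eigenvectors are therefore $F_i$-orthogonal. They give a scaling under which $U_1$ and $V'_{11}$ are diagonal with negative definite product. As $V'_{11}$ is nonsingular, a further block upper triangular scaling eliminates $V_{12}$ and diagonalizes the Schur complement without changing $U$. This proves the claim.

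(iv) Let $V=AUA^T$ and $UVx=\lambda x$ with $0\ne x\in\mathbb C^n$. For $y=UA^Tx$ we have $\lambda\,x^*Ax=y^*Ay$. Every nonzero $z$ satisfies $|\arg z^*Az|\le\arctan\zeta$. Hence $\lambda=0$ or $|\arg\lambda|\le2\arctan\zeta<\pi$. Equivalently,
$$2\operatorname{Re}\lambda\ge-(\zeta^2-1)(|\lambda|+\operatorname{Re}\lambda).$$
Summing over the eigenvalues gives the upper bound on $\kappa$.

For the lower bound, let $\zeta>1$. Scaling preserves the handicap and replaces $A$ by $G^TAG$. So we may assume that $A$ has the leading direct summand $\begin{pmatrix}1&-\zeta\\ \zeta&1\end{pmatrix}$. For $U=\operatorname{diag}(1,-1,0,\dots,0)$, the nonzero eigenvalues of $UV$ are $(1\pm i\zeta)^2$. Thus $U\bullet V=2(1-\zeta^2)$ and $\varphi(U,V)=8$, as required.

Finally, $UA$ and $UA^T$ map the range of $U$ injectively into itself, because $H(A)\succ O$. So for $U\ne O$ the product $UV$ has a nonzero eigenvalue, and $\varphi(U,L(U))>0$. By compactness, $\varphi(U,L'(U))$ is bounded away from zero for $\|U\|=1$ and $L'$ near $L$. Such maps have finite handicap. Nonmonotonicity is an open property. ∎

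## 5. Local Convergence.

From now on we take $\epsilon=0$, so that the generated sequence is infinite.

**Theorem 5.1.** *(Local Convergence Theorem) Assume that $\kappa<\infty$ and that Condition 5.2 below holds. Then Algorithm 2.3 eventually remains in Step 3 of some round $j$. Hence, for all large $k$, an iteration solves exactly two Newton systems and*
$$\theta^{k+1}=j\,(\theta^k)^2.$$

**Condition 5.2.** *(Strict Complementarity) The SDLCP (1) has a solution with $X^*+Y^*\succ O$.*

Split $\mathbb R^n$ into the ranges of $X^*$ and $Y^*$, which are orthogonal complements, and write
$$M=\begin{pmatrix}M_B&M_J\\M_J^T&M_N\end{pmatrix}\quad\text{for }M\in\mathcal S.$$
The two orthogonal projectors lie in $\mathcal S$, so this splitting respects the block pattern.

In the lemmas of this section, the assumptions of Theorem 5.1 hold, $(Z,\theta)\in\mathcal N(1/16)$ and $\theta\le1/2$. The constants in $O(\cdot)$ depend only on the problem, $Z^*$ and the initial data. We put $Z'=\theta Z^0+(1-\theta)Z^*$, so that $Z-Z'\in\mathcal F_0$. We also use an elementary fact about a fixed linear map $\pi$ on $\mathcal F_0$:
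$$\text{for each }w\in\mathcal F_0\text{ there is }\tilde w\in\mathcal F_0\text{ with }\pi(\tilde w)=\pi(w)\text{ and }\tilde w=O(\|\pi(w)\|).\tag{16}$$

**Lemma 5.3.** *We have $X_N,Y_B=O(\theta)$. The matrices $X$, $Y$, $(X^{-1})_B$, $(X_B)^{-1}$ and $(Y_N)^{-1}$ are $O(1)$. Moreover $e=O(d/\sqrt\theta)$.*

*Proof:* The bounds on $X$, $Y$, $X_N$ and $Y_B$ follow from (14). By (4),
$$(X_B)^{-1}\preceq(X^{-1})_B\preceq\tfrac{16}{15}Y_B/\tau,\qquad(Y_N)^{-1}\preceq(Y^{-1})_N\preceq\tfrac{16}{15}X_N/\tau.$$
Finally, $e\le\|X^{1/2}EX^{-1/2}\|$ and $X^{-1}=O(1/\theta)$. ∎

In [12], the off-diagonal blocks are controlled by a sign argument that needs monotonicity. The next lemma replaces that argument by a limit of scalings.

**Lemma 5.4.** *Every $(U,V)\in\mathcal F_0$ satisfies*
$$\|(U_J,V_J)\|=O\big(\|X_BV_J+U_JY_N\|+\|U_N\|+\|V_B\|\big).$$

*Proof:* Apply (16) with $\pi(U,V)=(U_N,V_B)$ and subtract $\tilde w$. This reduces the proof to the case $U_N=O$, $V_B=O$. Put
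$$G=t^{-1/2}X_B^{1/2}\oplus t^{1/2}Y_N^{-1/2},\qquad P=X_B^{-1/2}U_JY_N^{1/2},\qquad Q=X_B^{1/2}V_JY_N^{-1/2}.$$
The off-diagonal blocks of $U_G$ and $V_G$ are $P$ and $Q$. Their diagonal blocks tend to zero as $t\downarrow0$. Hence Corollary 3.2 gives
$$\|(P,Q)\|\le\sqrt{1+2\kappa}\,\|P+Q\|=\sqrt{1+2\kappa}\,\big\|X_B^{-1/2}(X_BV_J+U_JY_N)Y_N^{-1/2}\big\|.$$
Lemma 5.3 completes the proof. ∎

**Lemma 5.5.** *If $e\le1$, then*

(i) *$X_J,Y_J=O(\theta)$;*

(ii) *$dZ_p=O(\theta)$;*

(iii) *$dX_c\,dY_c=O(\theta e^2)$.*

*Proof:* (i) We have
$$2H(XY)_J=X_BY_J+X_JY_N+Y_BX_J+Y_JX_N=O(\theta).$$
By Lemma 5.3, $X_BY_J+X_JY_N=O(\theta)$. The blocks $X'_J,Y'_J,X'_N,Y'_B$ are $O(\theta)$. Now apply Lemma 5.4 to $Z-Z'$.

(ii) We use a comparison point, as in [21, 12]. Apply (16) to $w=Z-Z'$ and $\pi(U,V)=(U_J,U_N,V_B,V_J)$. By (i) and Lemma 5.3, $\tilde w=O(\theta)$. Put $\check Z=Z^*+w-\tilde w\in\mathcal F$. Then $Z-\check Z=O(\theta)$. Only the blocks $\check X_B$ and $\check Y_N$ can be nonzero, so $\check X\check Y=O$.

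The pair $(U,V)=Z+dZ_p-\check Z$ lies in $\mathcal F_0$, and (5) gives
$$H(XV+UY)=H\big((X-\check X)(Y-\check Y)\big)=O(\theta^2).$$
By Lemmas 3.4 and 3.6 (i), $(U,V)=O(\theta)$. Hence $dZ_p=O(\theta)$.

(iii) Now let $(U,V)=dZ_c$. By Lemma 3.5 (i), Corollary 3.2 and (12), $s(U,V)=O(e)$. So $U,V=O(e)$, and
$$\|U_N\|\le\|X_N\|_2\|\hat U\|=O(\theta e),\qquad\|V_B\|\le\tau\|(X^{-1})_B\|_2\|\hat V\|=O(\theta e).$$
The off-diagonal block of (6) reads
$$X_BV_J+U_JY_N+\big(X_JV_N+U_BY_J+V_BX_J+V_JX_N+Y_BU_J+Y_JU_N\big)=O(\theta e).$$
Each term in the parentheses is $O(\theta e)$. Lemma 5.4 therefore gives $U_J,V_J=O(\theta e)$. Thus
$$U=(U_B\oplus O)+O(\theta e),\qquad V=(O\oplus V_N)+O(\theta e).$$
The two leading terms are $O(e)$ and have zero product. ∎

*Proof of Theorem 5.1:* By Lemma 5.5, there is a constant $c$ such that $e\le1$ implies
$$\|dX_p\,dY_p\|\le c\,\theta\tau,\qquad\|dX_c\,dY_c\|\le c\,\tau e^2.$$
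Suppose that there are infinitely many rounds. On entry to Step 3 we have $d\le\vartheta_j/64$, so $e=O(\sqrt{\vartheta_j})$ by Lemma 5.3. By (15), for large $j$ the inequalities
$$e\le1/j,\qquad j\theta\le1/2\tag{17}$$
hold on entry. Fix such a $j$ with $j\ge16(1+2\kappa)(1+c)$ and $j\ge c(1+c)^2$.

Assume (17). For $0\le\alpha\le1-j\theta$, the point $Z(\alpha)=Z+\alpha\,dZ_p$ satisfies
$$H(X(\alpha)Y(\alpha))=(1-\alpha)H(XY)+\alpha^2H(dX_p\,dY_p).$$
It follows that
$$\Big\|\frac{H(X(\alpha)Y(\alpha))}{(1-\alpha)\tau}-I\Big\|\le\frac1j+\frac{c\theta}{1-\alpha}\le\frac{1+c}j.$$
In particular $H(X(\alpha)Y(\alpha))\succ O$. So $X(\alpha)$ is nonsingular, and it is positive definite by continuity. By (12) and Corollary 3.2, the predicted pair has $\psi\le1/16$. Thus $\alpha=1-j\theta$ is admissible.

After the corrector step, $H(XY)-\tau I=H(dX_c\,dY_c)$. The new value of $e$ is therefore at most $c(1+c)^2/j^2\le1/j$. Hence (17) persists and round $j$ never ends, a contradiction.

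So there is a last round. Its Steps 1 and 2 are finite by Theorem 2.4, and the assertion follows. ∎

## 6. Local Convergence without Strict Complementarity.

In this section we assume only Condition 2.1 and Hypothesis 2.2. The handicap may be infinite.

We replace the fast predictor by extrapolation in the variable $\theta^{1/\rho}$. This change of variable comes from the power series method of Morgan, Sommese and Wampler [19], and it is used for interior-point paths in [22, 2, 17]. Since a suitable $\rho$ is unknown, round $j$ tries the $j$th term $\rho_j$ of the sequence
$$1,\ 1,2,\ 1,2,3,\ \dots.$$
Every positive integer occurs infinitely often, and $\rho_j\le j$.

**Algorithm 6.1.** This is Algorithm 2.3 with Step 3 replaced by the following.

Step 3′: Let $\rho=\rho_j$ and $q=\rho^2$. Repeat the trial (a)–(c).

(a) Compute $dZ_p$ and $h=\theta\hat\alpha/q$. For $i=0,\dots,q$, let $\theta_i=(1-ih)\theta$. Take corrector steps from $(Z+ih\,dZ_p,\theta_i)$ until $\psi\le h^q\theta^\rho$, and call the result $Z_i$.

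(b) Let $\Pi$ be the polynomial of degree at most $q$ with $\Pi(\theta_i^{1/\rho})=Z_i$ for all $i$. Put $Z^+=\Pi(\theta^{2/\rho})$.

(c) If $(Z^+,\theta^2)\in\mathcal N(\theta^2/64)$, replace $(Z,\theta)$ by this pair, and count this as an iteration. Otherwise go to Step 4.

**Theorem 6.2.** *Assume Condition 2.1 and Hypothesis 2.2.*

(i) *Assertions (i) and (ii) of Theorem 2.4 hold for Algorithm 6.1. Under the assumptions of Theorem 2.4 (iii), it solves $O(K\log(1/\epsilon))$ Newton systems when $\epsilon>0$, with an absolute implied constant.*

(ii) *If $\epsilon=0$, then $\theta^{k+1}=(\theta^k)^2$ for all large $k$. The number of Newton systems per iteration is bounded independently of $k$.*

(iii) *If $\epsilon=0$, there are a solution $Z^\infty$ and a positive integer $\rho^*$ such that $\|Z^k-Z^\infty\|=O((\theta^k)^{1/\rho^*})$.*

By Proposition 2.5, the theorem covers every solvable problem with finite handicap and every GUS problem.

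We use two standard facts on semialgebraic functions; see [3, Chapters 2 and 3] and [2, Section 4]. A set defined by a first-order formula in real polynomial inequalities is semialgebraic. A semialgebraic function on $(0,1]$ equals, for all small $\theta$, a convergent series $\sum_{i\ge i_0}c_i\theta^{i/\rho}$ with integers $i_0$ and $\rho\ge1$. If the function is bounded, one can take $i_0=0$.

**Lemma 6.3.**

(i) *For each $\theta\in(0,1]$ there is exactly one $Z(\theta)\in\mathcal F(\theta)$ with $X(\theta)\succ O$ and $X(\theta)Y(\theta)=\tau I$.*

(ii) *$\|Z-Z(\theta)\|=O(\psi)$ uniformly on $\mathcal N(1/16)$.*

(iii) *There are integers $a\ge0$ and $\rho^*>4a+4$ such that $\chi=O(\theta^{-a})$ on $\mathcal N$ as $\theta\to0$, and $t\mapsto Z(t^{\rho^*})$ extends analytically to $t=0$.*

*Proof:* Let $Z$ and $Z'$ both have the properties in (i). Scale them so that $X=\operatorname{diag}(x_i)$ and $X'=\operatorname{diag}(x_i')$. Then
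$$(X-X')+W(Y-Y')W=O\quad\text{for }W=\operatorname{diag}\big(\sqrt{x_ix_i'/\tau}\big).$$
Condition 2.1 is invariant under scaling, so $Z=Z'$.

Next, repeat the corrector step from any pair in $\mathcal N(1/16)$. By Lemmas 3.5 (i) and 3.6 (i), the $l$th step has norm $O(4^{-l}\psi)$. The points therefore converge, and their limit is within $O(\psi)$ of the starting point. The limit has $X\succ O$ by (4), and it has $d=0$. This proves (ii).

It also proves existence, once we know that $\mathcal N(1/16)$ contains a pair at every level $\theta$. To obtain one, perform iterations with step length $\hat\alpha$ from $(Z^0,1)$. As in Section 4.1, the parameter tends to zero. By Lemma 3.5 (ii), a step may be shortened so as to land on the prescribed level.

The supremum of $\chi$ over the pairs of $\mathcal N$ at level $\theta$ is finite by Lemma 3.3. It is a semialgebraic function of $\theta$, so it is $O(\theta^{-a})$ for some $a$. The entries of $Z(\theta)$ are bounded semialgebraic functions. Take for $\rho^*$ a sufficiently large common multiple of the denominators in their expansions. ∎

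**Lemma 6.4.** *Let $(Z,\theta)\in\mathcal N(\theta/64)$ with $\theta\le1/2$.*

(i) *The trial is well defined. If $h\ge\theta^b$, it solves at most $1+(q+1)\lceil\log_2(bq+\rho)\rceil$ Newton systems.*

(ii) *There is a $\theta^*>0$ such that every trial with $\rho=\rho^*$ and $\theta\le\theta^*$ is accepted.*

*Proof:* (i) Since $ih\le\theta\hat\alpha$, Lemma 3.5 (ii) with $\sigma=\theta$ places every starting pair of (a) in $\mathcal N(\theta/16)$. By Lemma 3.5 (i), $l$ corrector steps give $4\psi\le(\theta/4)^{2^l}$. So it is enough that $2^l\ge bq+\rho$.

(ii) Put $t=\theta^{1/\rho}$ and $t_i=\theta_i^{1/\rho}$. Then
$$Z^+=\sum_{i=0}^q\ell_iZ_i,\qquad\ell_i=\prod_{l\ne i}\frac{t^2-t_l}{t_i-t_l}.$$
Interpolation reproduces polynomials of degree at most $q$, and $\rho\le q$. Hence $\sum_i\ell_i=1$ and $\sum_i\ell_i\theta_i=\theta^2$. It follows that $Z^+\in\mathcal F(\theta^2)$.

The derivative of $u^{1/\rho}$ on $(0,1]$ is at least $1/\rho$. Thus $|t_i-t_l|\ge th/\rho$ for $i\ne l$, and $|\ell_i|\le(\rho/h)^q$. By Lemma 6.3 (ii),
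$$\sum_i\ell_i\big(Z_i-Z(\theta_i)\big)=O(\theta^\rho).$$
The points $t^2,t_0,\dots,t_q$ lie in $(0,t]$. Apply the interpolation remainder formula to each entry of the analytic function in Lemma 6.3 (iii). For small $\theta$ this gives
$$\sum_i\ell_iZ(\theta_i)-Z(\theta^2)=O(t^{q+1})=O(\theta^\rho).$$
Therefore $Z^+-Z(\theta^2)=O(\theta^\rho)$.

Since $Y(\theta^2)$ is bounded, the eigenvalues of $X(\theta^2)$ are at least a positive constant times $\theta^2$. Hence $X^+\succ O$ for small $\theta$. By (12), the pair $(Z^+,\theta^2)$ has $d=O(\theta^{\rho-2})$, so it lies in $\mathcal N$. Lemma 6.3 (iii) now gives $\psi=O(\theta^{\rho-2-4a})$ for this pair. As $\rho>4a+4$, this is at most $\theta^2/64$ for small $\theta$. ∎

*Proof of Theorem 6.2:* (i) Every trial starts in $\mathcal N(\theta/64)$ with $\theta\le1/2$, so it is well defined. An accepted trial at least halves $\theta$. The arguments of Section 4.1 therefore apply, and it remains only to count the systems solved in trials.

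Let $\Lambda=\log_2(1+\log_2(1/\epsilon))$. By (15), Step 3′ is reached only in rounds $j\le\Lambda$, so $q\le\Lambda^2$. Each round rejects at most one trial, and each accepted trial squares $\theta$. Hence there are $O(\Lambda)$ trials. Since $\hat\alpha\ge1/K$, we may take $b=1+\log_2(qK)$ in Lemma 6.4 (i). All trials together solve
$$O\big(\Lambda^3\log(\Lambda K)\big)=O\big(K\log(1/\epsilon)\big)$$
systems.

(ii) If there were infinitely many rounds, one of them would have $\rho_j=\rho^*$ and $\vartheta_j\le\theta^*$. By Lemma 6.4 (ii), that round would never end. So there is a last round, and every trial in it is accepted.

In the last round, $\rho$ and $q$ are fixed. By Lemmas 3.6 (i) and 6.3 (iii), $h\ge\theta^{2a+2}$ for all small $\theta$. Lemma 6.4 (i) then bounds the number of systems per iteration.

(iii) Let $Z^\infty=\lim_{\theta\downarrow0}Z(\theta)$, which exists by Lemma 6.3 (iii) and solves (1). In the last round, Lemma 6.3 gives $Z^k-Z(\theta^k)=O(\theta^k)$ and $Z(\theta^k)-Z^\infty=O((\theta^k)^{1/\rho^*})$. ∎

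## 7. Concluding Remarks.

The assumptions that replace monotonicity have exact meanings for Newton's method. Condition 2.1 says that the Newton system is nonsingular on the central surface. By Corollary 3.2, the handicap is finite precisely when the scaled inverse of that system is uniformly bounded there.

Our results compare with the closest earlier ones as follows.

- The theorems of [12] concern $\kappa=0$. Theorems 2.4 and 5.1 allow every finite $\kappa$, keep two AHO systems per iteration in the final phase, and reduce the dependence on the accuracy from $(1/\epsilon)\log(1/\epsilon)$ to $\log(1/\epsilon)$.
- From a well-centered feasible point, our bound is $O((1+\kappa)\sqrt n\log(1/\epsilon))$. This has the order obtained in [18] for the SDP and in [15] for the $P_*(\kappa)$ LCP. Unlike [9], the quadratic rate needs no nondegeneracy.
- Compared with [17], Theorem 6.2 does not require monotonicity, a strictly feasible point, a given reparametrization exponent or a predictor regularity assumption.

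Our algorithms use a small scaled neighborhood and their own step length rules, so we make no claim about the wide-neighborhood algorithm of [12] itself. We have not estimated when the quadratic phase begins. The bound on the work per iteration in Theorem 6.2 (ii) depends on the problem and the run, and it may be large. For infinite handicap, we have proved convergence and its rate, but no polynomial bound.
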